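\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\sD}{\mathcal{D}}

\title{A Short Proof of the Data-Dependent Stability\\ of Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the on-average stability bounds of Kuzborskij and Lampert for stochastic gradient descent (SGD).
In the non-convex case, their bound involves a curvature parameter $\gamma$, which they obtain by following the Hessian along the optimization path.
We show that this analysis is unnecessary.
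Their condition on the step sizes $c/t$ already limits how far a perturbation can grow, and for $c\le16$ their inequality holds, with the same constants, for every $\gamma>0$.
For larger $c$ it holds once $\gamma$ is adjusted by a factor bounded in terms of $c$ alone, and an example shows that such a factor is unavoidable.
In the convex case, the same argument gives their bound with one of its two terms removed.
\end{abstract}

\section{Introduction}
\emph{Stochastic gradient descent (SGD)} often produces models that perform well on unseen data, even when the objective is non-convex.
One explanation is \emph{algorithmic stability}: the output changes little when a single training example is replaced.
Hardt, Recht, and Singer~\cite{hrs} quantified this through worst-case constants of the loss.
Kuzborskij and Lampert~\cite{kl} then obtained bounds that depend on the data distribution and on the initialization.
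In their main theorem, which concerns non-convex losses, the smoothness constant $\beta$ is replaced by a possibly much smaller number $\gamma$ that measures the expected curvature near the starting point.

The proof in~\cite{kl} has several layers.
A Taylor expansion compares the Hessians along the path with the initial one, and a stationary-point analysis bounds the length of the path.
These estimates enter a conditional recursion with random coefficients, whose product is controlled by a Bernstein inequality.

\textbf{The contribution of this note} is a proof that needs none of these steps.
It rests on two observations.
First, the step-size condition of~\cite{kl} implies that a perturbation grows by a factor of at most $e^{\sqrt c/4}$ during the whole run, whatever the curvature.
Second, the bound to be proved has enough slack to absorb a growth factor of $e$ for every value of $\gamma$, because $e\ln x\le x$.
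So $\gamma$ never has to be estimated.
What remains is one coupling lemma and the estimation of a scalar sum.

We discuss earlier work in Section~\ref{sec:related}, fix the setting in Section~\ref{sec:stability}, and recall the bounds of~\cite{kl} in Section~\ref{sec:kl}.
The results are stated in Section~\ref{sec:results}, and Section~\ref{sec:conclusions} concludes.
The entire proof of the main theorem is in Appendices~\ref{app:prelim} and~\ref{app:nonconvex}.

\section{Related Work}
\label{sec:related}
The stability approach to generalization was developed in~\cite{be}, and its on-average form was studied in~\cite{ssss}.
From the analysis of SGD in~\cite{hrs} we take the coupling of two runs, the expansiveness of a gradient step, and the idea of using a trivial bound when the replaced example is met early.
That this trivial bound can be the expected risk of the output is an observation of~\cite{kl}.

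Several later works are close to ours.
Zhang et al.~\cite{zhang} analyze multiple passes of permutation SGD through the time at which the replaced example is first met.
Their data-dependent non-convex bounds borrow the curvature lemma of~\cite{kl}.
Nikolakakis, Karbasi, and Kalogerias~\cite{nkk} unroll the perturbation along an arbitrary data-independent schedule and obtain a bound of order $T^{c\beta}/m$ for $T$ steps and $m$ examples.
Our Lemma~\ref{lem:one} combines these familiar devices.
Zhou, Liang, and Zhang~\cite{zlz} bound on-average stability by a variance-dependent multiple of $\ln(T)/m$ for step sizes of order $1/(t\ln t)$, and Lei and Ying~\cite{ly} control it by the risks of the iterates.
What appears to be new here is that a curvature-free estimate already implies the curvature-dependent theorem of~\cite{kl}.

\section{Stability of Stochastic Gradient Descent}
\label{sec:stability}
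We work in the setting of~\cite{kl}.

\subsection{Definitions}
The training set $S=\{z_i\}_{i=1}^m$ and a further example $z$ are drawn independently from a distribution $\sD$, and $S^{(i)}$ denotes $S$ with $z_i$ replaced by $z$.
Throughout, the loss $f(\cdot,z)$ on $\R^d$ is non-negative, $L$-Lipschitz, and $\beta$-smooth, that is,
\[
\|\nabla f(\bw,z)\|\le L,\qquad \|\nabla f(\bw,z)-\nabla f(\bw',z)\|\le\beta\|\bw-\bw'\| .
\]
The risk is $R(\bw)=\E_z f(\bw,z)$, its infimum is $R^\star$, and the empirical risk is $\widehat R_S(\bw)=\frac1m\sum_i f(\bw,z_i)$.

SGD draws a uniformly random permutation $(j_1,\dots,j_m)$ of $[m]=\{1,\dots,m\}$, independently of the data.
From a fixed point $\bw_1$ it makes $T\le m$ updates
\[
\bw_{t+1}=\bw_t-\alpha_t\nabla f(\bw_t,z_{j_t}),\qquad \alpha_t\ge0,
\]
and returns $A_S=\bw_{T+1}$.
Our theorems use only upper bounds on $\alpha_t$, so the choice $\alpha_T=0$ covers the output $\bw_T$ as well.
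We write
\[
r:=\E_{S,A}[R(A_S)],
\]
and let $\sigma\ge0$ be such that $\E\|\nabla f(\bw_t,z)-\nabla R(\bw_t)\|^2\le\sigma^2$ for all $t\in[T]$.

\subsection{On-Average Stability and Generalization}
\begin{definition}[On-average stability~\cite{kl}]
The on-average stability of SGD is
\[
\epsilon=\epsilon(\sD,\bw_1):=\max_{i\in[m]}\ \E_A\E_{S,z}\big[f(A_S,z)-f(A_{S^{(i)}},z)\big].
\]
\end{definition}
Exchanging $z_i$ and $z$ gives $\E f(A_{S^{(i)}},z)=\E f(A_S,z_i)$.
Averaging over $i$, we get the usual consequence
\begin{equation}\label{eq:gen}
\E\big[R(A_S)-\widehat R_S(A_S)\big]\le\epsilon .
\end{equation}

\section{The Data-dependent Bounds of Kuzborskij and Lampert}
\label{sec:kl}
For convex losses and $\alpha_t=c/\sqrt t\le1/\beta$, Theorem~3 of~\cite{kl} states, with $L$ and $\beta$ treated as constants, that
\begin{equation}\label{eq:klconvex}
\epsilon=\mathcal O\Big(\sqrt{c\,(R(\bw_1)-R^\star)}\,\frac{T^{1/4}}{m}+c\sigma\frac{\sqrt T}{m}\Big).
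\end{equation}
The main result, Theorem~4 of~\cite{kl}, concerns non-convex losses with values in $[0,1]$ and a $\rho$-Lipschitz Hessian.
It states that for $\alpha_t=c/t$ with
\begin{equation}\label{eq:step}
0<c\le\min\Big\{\frac1\beta,\ \frac{1}{4(2\beta\ln T)^2}\Big\}
\end{equation}
one has
\begin{equation}\label{eq:kl}
\epsilon\le B(\gamma):=\frac{1+\frac1{c\gamma}}{m}\,(2cL^2)^{\frac1{1+c\gamma}}\,(rT)^{\frac{c\gamma}{1+c\gamma}},
\end{equation}
where $\gamma=\tilde{\mathcal O}(\mu)$ and
\begin{equation}\label{eq:mu}
\mu:=\min\Big\{\beta,\ \E_z\|\nabla^2f(\bw_1,z)\|_2+\rho\Big(c\sigma+\sqrt{c\,(R(\bw_1)-R^\star)}\Big)\Big\}.
\end{equation}
In~\cite{kl} the symbol $\tilde{\mathcal O}$ absorbs logarithms of $T$ and also factors depending on $c$ and $\beta$, such as the one in the term $\rho\sigma\sqrt{2c\beta}$ of their Lemma~6.
We take $\mu>0$, since~\eqref{eq:kl} has no content at $\gamma=0$.

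\section{Main Results}
\label{sec:results}
We now state our versions of the two bounds. All proofs are in the appendix.

\subsection{Convex Losses}
\begin{theorem}\label{thm:convex}
If $f(\cdot,z)$ is convex for all $z$ and $\alpha_t\le c/\sqrt t\le 2/\beta$ for all $t\in[T]$, then
\[
\epsilon\le 4Lc\sigma\frac{\sqrt T}{m}.
\]
\end{theorem}
This implies~\eqref{eq:klconvex} and shows that its first term can be omitted.

\subsection{Non-convex Losses}
The next statement contains the main theorem of~\cite{kl} and makes its hidden factor explicit.
\begin{theorem}\label{thm:main}
Let $\alpha_t\le c/t$, where $c$ satisfies~\eqref{eq:step}, and put $C=2e^{\sqrt c/4}$.
\begin{enumerate}
\item[(a)] If $c\le16$, or more generally if $c\beta\ln T\le1$, then $\epsilon\le B(\gamma)$ for every $\gamma>0$.
\item[(b)] In all cases, $\epsilon\le B(\gamma)$ for every $\gamma\ge\beta$ and for every $0<\gamma\le\beta/C$.
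\end{enumerate}
Consequently, for any $\mu\in(0,\beta]$, and in particular for the one in~\eqref{eq:mu}, inequality~\eqref{eq:kl} holds with a $\gamma$ such that
\[
\mu\le\gamma\le\min\{\beta,C\mu\}.
\]
In case (a) it holds with $\gamma=\mu$.
\end{theorem}
No logarithmic factor is lost, and neither an upper bound on the loss nor a Lipschitz Hessian is used.
Case (a) applies automatically when $\beta\ge1/16$.
It also includes the whole range $c\beta\ln T\le1/4$ in which the hypothesis of the Bernstein inequality is met in the original proof.
(That proof applies \cite[Proposition~2]{kl} with the bound $2\beta\ln T$, which requires $c\le1/(4\beta\ln T)$.)

In case (a) we are free to minimize over $\gamma$.
For $rT\ge2ecL^2$ this gives
\[
\epsilon\le\inf_{\gamma>0}B(\gamma)=\frac{2ecL^2}{m}\ln\frac{rT}{2cL^2}.
\]
Thus, in this range, no value of the curvature makes~\eqref{eq:kl} better than a bound that ignores the curvature.

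\subsubsection{Tightness of the Hidden Factor}
Condition~\eqref{eq:step} allows large $c$ when $\beta$ is very small.
One may ask whether $C$ could then be replaced by an absolute constant, or by a polynomial in $c$, $1/\beta$, and $\ln T$.
The following example, which plays no part in the proof of Theorem~\ref{thm:main}, shows that the theorem would become false.
\begin{prop}\label{prop:tight}
There are problems with arbitrarily large $T=m$ and $c=1/\beta=16\ln^2T$ that satisfy all the assumptions of \cite[Theorem~4]{kl}, and for which $\epsilon>B(\gamma)$ whenever $\gamma$ is within a factor $e^{\sqrt c/192}=T^{1/48}$ of the number $\mu$ in~\eqref{eq:mu}.
\end{prop}
So the factor $C$ is optimal up to the constant in its exponent.

\section{Conclusions and Future Work}
\label{sec:conclusions}
Both stability bounds of~\cite{kl} follow from tracking a single perturbation with worst-case expansion factors.
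In the non-convex case, the step-size condition does the work that was attributed to the curvature.
Curvature may still matter when $c\beta\ln T$ is large.
Proposition~\ref{prop:tight} shows that the averages in~\eqref{eq:mu} do not suffice there, because rare trajectories can dominate the generalization error.
It would be interesting to know which tail conditions on the gradient noise restore a bound of the form~\eqref{eq:kl} in that regime.

\appendix
\section{Proofs}

\subsection{Preliminaries}
\label{app:prelim}
In a single pass the replaced example is used at most once, so there is only one perturbation to follow.
\begin{lemma}\label{lem:one}
Suppose that the map $\bw\mapsto\bw-\alpha_k\nabla f(\bw,z)$ is $\eta_k$-Lipschitz for all $k\in[T]$ and all $z$. Then
\[
m\epsilon\le\sum_{t=1}^T\min\Big\{r,\ 2L\min\{L,\sigma\}\,\alpha_t\prod_{k=t+1}^T\eta_k\Big\}.
\]
\end{lemma}
\begin{proof}
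Fix $i$, run SGD on $S$ and on $S^{(i)}$ with the same permutation, and condition on that permutation.
If $i\notin\{j_1,\dots,j_T\}$, the outputs coincide.
Each event $\{j_t=i\}$ has probability $1/m$, so it suffices to show that on this event the conditional mean of $f(A_S,z)-f(A_{S^{(i)}},z)$ is at most the $t$-th summand.

The examples are i.i.d., so the law of the iterates does not depend on the permutation.
Hence $f(A_S,z)$ has conditional mean $r$, and $f\ge0$ gives the first bound.

For the second, the two runs share the iterate $\bw_t$, and after step $t$ their distance is $\alpha_t\|\nabla f(\bw_t,z_i)-\nabla f(\bw_t,z)\|$.
This is at most $2L\alpha_t$.
Its mean is also at most $2\sigma\alpha_t$, by the triangle inequality through $\nabla R(\bw_t)$, since $(\bw_t,z_i)$ and $(\bw_t,z)$ have the same law.
Each later step $k$ applies the same $\eta_k$-Lipschitz map to both runs, and $f(\cdot,z)$ is $L$-Lipschitz.
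\end{proof}

\subsection{Convex Losses}
\begin{proof}[Proof of Theorem~\ref{thm:convex}]
A convex $\beta$-smooth function $h$ satisfies
$\langle\nabla h(\bw)-\nabla h(\bw'),\bw-\bw'\rangle\ge\beta^{-1}\|\nabla h(\bw)-\nabla h(\bw')\|^2$ \cite[Theorem~2.1.5]{nesterov}.
Expanding the square shows that $\bw\mapsto\bw-\alpha\nabla h(\bw)$ is $1$-Lipschitz for $0\le\alpha\le2/\beta$.
Lemma~\ref{lem:one} with $\eta_k=1$ now gives $m\epsilon\le2L\sigma\sum_t\alpha_t\le4Lc\sigma\sqrt T$.
\end{proof}

\subsection{Non-convex Losses}
\label{app:nonconvex}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $a=2cL^2$, $b=c\beta$, $q=c\gamma$, and $\theta=q/(1+q)\in(0,1)$.
In this notation
\[
mB(\gamma)=\frac{a^{1-\theta}(rT)^\theta}{\theta},
\]
and condition~\eqref{eq:step} says that $b\le1$ and $b\ln T\le\sqrt c/4$.
By smoothness we may take $\eta_k=1+b/k$ in Lemma~\ref{lem:one}.
Since $\prod_{k=t+1}^T\eta_k\le\exp\big(b\sum_{k=t+1}^T1/k\big)\le(T/t)^b$, we obtain
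\begin{equation}\label{eq:sum}
m\epsilon\le\sum_{t=1}^T\min\Big\{r,\ \frac at\Big(\frac Tt\Big)^b\Big\}.
\end{equation}
If $rL=0$ this gives $\epsilon\le0$, so assume $a,r>0$.

\medskip\noindent\textbf{Part (a).}
Here $T^b\le e$. With $\lambda=rT/a$, comparison of~\eqref{eq:sum} with an integral gives
\[
m\epsilon\le\int_0^T\min\Big\{r,\frac{ea}t\Big\}\,dt=
\begin{cases}a\lambda&\text{if }\lambda\le e,\\ ea\ln\lambda&\text{if }\lambda>e.\end{cases}
\]
Now use $e\ln x\le x$.
In the first case, $x=e^\theta$ yields $\lambda\le e^{1-\theta}\lambda^\theta\le\lambda^\theta/\theta$.
In the second, $x=\lambda^\theta$ yields $e\ln\lambda\le\lambda^\theta/\theta$.
Either way, $m\epsilon\le a\lambda^\theta/\theta=mB(\gamma)$.

\medskip\noindent\textbf{Part (b).}
If $\gamma\ge\beta$, we may replace $b$ by $q$ in~\eqref{eq:sum}.
The two terms of the minimum then meet at $t_0=(aT^q/r)^{1/(1+q)}$, so
\[
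m\epsilon\le\int_0^\infty\min\{r,\ aT^qt^{-1-q}\}\,dt=\Big(1+\frac1q\Big)rt_0=mB(\gamma).
\]
If $\gamma\le\beta/C$, then~\eqref{eq:sum} gives both $m\epsilon\le rT$ and
\[
m\epsilon\le aT^b\sum_{t\ge1}t^{-1-b}\le aT^b\Big(1+\frac1b\Big)\le\frac{aC}b\le\frac aq\le\frac a\theta .
\]
Hence $m\epsilon\le(rT)^\theta(a/\theta)^{1-\theta}\le mB(\gamma)$.

For the last assertion, take $\gamma=\mu$ in case (a) or if $\mu\le\beta/C$, and take $\gamma=\beta$ otherwise.
\end{proof}

\section{An Example with Large Step Sizes}
This appendix proves Proposition~\ref{prop:tight} only.
We first build a problem in which the gradient noise is switched on at time $n$ and then amplified, so that many examples influence the output.
We then place this problem behind a gate that rarely opens, which makes $\mu$ small.
We work with $c=\beta=1$ and rescale at the end.

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
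Let $n$ be a large perfect square, $T=m=n^{3/2}$, $v=1/\ln n$, and $p=n^{-1/8}$.
Label the examples in order of use and set $\Gamma=\sum_{t=1}^T\big(R(A_S)-f(A_S,z_t)\big)$.
By~\eqref{eq:gen}, $m\epsilon\ge\E\Gamma$.
Fix smooth functions $\psi,s,\ell$ on $\R$, each with three bounded derivatives, such that
\begin{itemize}
\item $0\le\psi\le1$, $\psi=0$ on $(-\infty,0]$, and $\psi=1$ on $[1,\infty)$;
\item $|s|\le2$, and $s(x)=x$ on $[-1,1]$;
\item $0\le\ell\le2$, $|\ell''|\le1$, and $\ell(x)=x^2/2$ on $[-1,1]$.
\end{itemize}

\noindent\textbf{1) Delayed noise.}
Put $y_*=v\sum_{k<n}1/k\ge1$ and $\phi(y)=v^3\psi((y-y_*)/v)$.
For a uniform sign $\xi$, consider the loss
\[
g(x,y,\xi)=4-\tfrac12\ell(x)-s(vy)-\xi\phi(y)s(x)\in[0,7].
\]
Its Hessian has norm at most $\frac12+O(v)$, and its first and third derivatives are $O(1)$.
Run SGD on $g$ from $(0,0)$.
Since $\partial_yg=O(v)$, we have $|y_t|=O(v\ln T)=O(1)$, so $|vy_t|\le1$ and
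\[
y_{t+1}=y_t+\big(v+\xi_t\phi'(y_t)s(x_t)\big)/t .
\]
As $\phi'$ vanishes up to $y_*$, we get $y_n=y_*$ and $\phi(y_t)=0$ for $t\le n$.
As $\phi'=O(v^2)$, every increment is at least $v/(2t)$, and so $\phi(y_t)=v^3$ for $t\ge8n$.

Define $X_1=0$ and $X_{t+1}=(1+\frac1{2t})X_t+\xi_t\phi(y_t)/t$.
This is the recursion obeyed by $x_t$ while $|x_t|\le1$, and
\[
X_{T+1}=\sum_{k=n+1}^Td_k\phi(y_k)\xi_k,\qquad
d_k:=\frac1k\prod_{j=k+1}^T\Big(1+\frac1{2j}\Big)=\Theta(T^{1/2}k^{-3/2}).
\]
Since $y_k$ depends only on $\xi_1,\dots,\xi_{k-1}$, each $X_t$ is a sum of martingale differences bounded by the numbers $d_k$, $k>n$.
Azuma's inequality~\cite{azuma} gives $\mathbb P(|X_t|>1)\le2\exp\big(-1/(2\sum_{k>n}d_k^2)\big)=e^{-\Omega(\sqrt n)}$.
By a union bound, $s(x_{T+1})=X_{T+1}$ except with probability $e^{-\Omega(\sqrt n)}$.

For the loss $g$, the quantity $\Gamma$ equals $\Gamma_g=v^3s(x_{T+1})\sum_t\xi_t$.
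All these variables are bounded by polynomials in $n$, so orthogonality of martingale differences yields
\[
\E\Gamma_g=v^3\sum_{k>n}d_k\,\E\phi(y_k)+o(1)\ge v^6\sum_{k=8n}^{16n}d_k-o(1)=\Omega(v^6n^{1/4}).
\]

\noindent\textbf{2) A gate.}
Let $\tilde g(x,y,\xi)=v^4g(x/v^2,y/v^2,\xi)$, whose SGD iterates are $v^2$ times those of $g$.
Let $z=(\zeta,\xi)$, where $\zeta$ is an independent Bernoulli($p$) variable, and define
\[
f((x,y,u),z)=\begin{cases}\ell(u)+\tilde g(x,y,\xi)&\text{if }\zeta=1,\\
\psi(1-u/v)\,\tilde g(x,y,\xi)&\text{if }\zeta=0,\end{cases}
\qquad \bw_1=(0,0,1).
\]
The Hessian of the first branch is block diagonal with norm at most $1$.
That of the second has norm at most $\frac12+O(v)$, because $\tilde g=O(v^4)$ and $\nabla\tilde g=O(v^2)$.
So $0\le f\le3$, and we may take $\beta=1$, $L=\Theta(1)$, and $\rho=\Theta(v^{-2})$.

If $\zeta_1=1$, the first step sends $u$ to $0$.
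There both branches equal $\tilde g$ and have zero $u$-derivative.
Thus $u$ stays at $0$, the pair $(x,y)$ follows SGD on $\tilde g$, and $\Gamma=v^4\Gamma_g$.

Now condition on $\zeta_1=0$, and let $\Sigma=\sum_{t=2}^T\zeta_t/t$ and $U=\prod_{t=2}^T(1-\zeta_t/t)\ge e^{-2\Sigma}$.
By convexity, $p^{-1/t}-1\le2p^{-1/2}/t$ for $t\ge2$, so $\E p^{-\Sigma}\le\exp(2\sqrt p\ln T)=O(1)$.
By Markov's inequality, $\Sigma\le\frac12\ln\ln n$ except with probability $n^{-\omega(1)}$.
When this holds, $U\ge v$ and $v\Sigma<y_*$.
By induction on $t$, we then have $u_t\ge v$ and $x_t=0$ throughout: a step with $\zeta_t=0$ does nothing, and a step with $\zeta_t=1$ multiplies $u$ by $1-1/t$ and adds $v^3/t$ to $y$.
Therefore
\[
\Gamma=\sum_{t=1}^T(p-\zeta_t)H,\qquad H:=\tfrac12U^2+v^4(4-v^2\Sigma).
\]
For all values of $\zeta_2,\dots,\zeta_T$, the variable $H$ lies in $[0,1]$ and is non-increasing in each $\zeta_t$.
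Hence $\E[(p-\zeta_t)H\mid\zeta_1=0]\ge0$ for every $t$.
Since $|\Gamma|\le3T$, it follows that $\E[\Gamma\mid\zeta_1=0]\ge-o(1)$.
Combining the two cases,
\begin{equation}\label{eq:lower}
m\epsilon\ge pv^4\,\E\Gamma_g-o(1)=\Omega(v^{10}n^{1/8}).
\end{equation}

\noindent\textbf{3) Comparison and rescaling.}
The gradient $\nabla f(\bw_t,z)$ vanishes unless $\zeta=1$ or $u_t<v$, which happens with probability at most $3p$.
So we may take $\sigma=L\sqrt{3p}$.
Also $R(\bw_1)\le3p$ and $\E_z\|\nabla^2f(\bw_1,z)\|_2\le p$, whence $\mu=\Theta(v^{-2}n^{-1/16})$.
If $\gamma$ is within a factor $n^{1/32}$ of $\mu$, then $\gamma\ln T=o(1)$ and $mB(\gamma)=O(1/\gamma)=O(n^{3/32})$.
For large $n$ this is smaller than~\eqref{eq:lower}.

Finally, let $\tau=4\ln T$.
Replace $f(\bw,z)$ by $\frac13f(\sqrt3\,\bw/\tau,z)\in[0,1]$ and $\bw_1$ by $\tau\bw_1/\sqrt3$, and take $c=\tau^2$.
Then $\beta=\tau^{-2}$, condition~\eqref{eq:step} holds, and all iterates are multiplied by $\tau/\sqrt3$.
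The constants $L$ and $\sigma$ are divided by $\sqrt3\,\tau$, and $\rho$ is multiplied by $\sqrt3\,\tau^{-3}$.
Thus $c\mu$ is unchanged, while $\epsilon$, $r$, and $cL^2$ are divided by $3$.
For fixed $c\gamma$ the bound $B(\gamma)$ is divided by $3$ as well, so $\epsilon>B(\gamma)$ persists.
It remains to note that $n^{1/32}=T^{1/48}=e^{\sqrt c/192}$.
\end{proof}

\end{document}
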